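\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tD}{\widetilde D}
\newcommand{\rec}{\widehat\rho_t}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}

\begin{document}

\title{A short proof of recoverability for the\\ sandwiched R\'enyi relative entropy}
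\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For states with $\rho\le m\si$, a theorem of Gao and Wilde bounds the error of every rotated Petz map by the change that a channel causes in the sandwiched R\'enyi quasi-entropy of order $\al\in(1/2,1)\cup(1,\infty)$. We give a short proof of this theorem and of its two companions for the relative entropy. The proof works directly for channels between arbitrary von Neumann algebras and yields the stated constants. It rests on one inequality, which bounds the recovery error by the integral of a scalar function. For $\al>2$ the stated constant comes from Harnack's inequality, which also improves the exponent to the optimal value $1/\al$. Our argument closes a gap in the original one: we show by example that its intermediate estimate for general optimized $f$-divergences needs a correction.
\end{abstract}

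\section{Introduction}

The relative entropy $D(\rho\|\si)=\tr\rho(\log\rho-\log\si)$ quantifies how different two quantum states are, and no quantum channel can increase it. When it is finite, a channel preserves it exactly if a canonical channel, the Petz map, restores both states \cite{Petz88}. One then asks whether a small loss forces a small recovery error. Following Fawzi and Renner \cite{FR}, this was shown for optimized and averaged rotations of the Petz map \cite{Wilde15,JRSWW}. Carlen and Vershynina \cite{CV17,CV18} treated the Petz map itself, using resolvents of relative modular operators.

The same questions arise for the sandwiched R\'enyi relative entropy \cite{MDSFT,WWY}. Jen\v cov\'a settled the case of equality \cite{Jen17,Jen18,Jen21}. Gao and Wilde \cite{GW} gave the first quantitative result, starting from Wilde's description of this entropy through an optimized $f$-divergence \cite{Wilde18}. They write a difference of two purifications as an integral of vectors and estimate both ends of that integral by functional calculus. This is done for three families of vectors. The results are then carried to von Neumann algebras by factoring the channel, identifying the three families again, and approximating by faithful states.

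Later work gives better bounds in special cases. The order $\al=2$ has a Hilbert-space structure, which is exploited in \cite{CS,GLMR,Bha}. For the relative entropy of invertible matrices, Yang \cite{Yang} uses the Poisson formula on a strip to obtain square-root bounds whose constants depend on the spectra. We know of no second proof of the theorem of \cite{GW} that covers all orders. The purpose of this paper is to give a short one.

\section{Summary of results}

Throughout, $\Phi:\N\to\M$ is a channel, that is, a normal unital completely positive map between von Neumann algebras. We fix normal states $\rho,\si$ on $\M$ with supports $s(\rho)\le s(\si)$ and a number $t\in\R$. We put
\[
\rho_0=\rho\circ\Phi,\qquad \si_0=\si\circ\Phi,\qquad
\rec=\rho_0\circ R^t_{\Phi,\si},\qquad \beta=1-1/\al .
\]
The rotated Petz map $R^t_{\Phi,\si}$ and the divergences are recalled in Section~\ref{sec:prelim}.

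\begin{theorem}[Gao and Wilde]\label{main}\leavevmode
\begin{enumerate}
\item[(a)] Let $\al\in(1/2,1)\cup(1,\infty)$, and suppose that $\rho\le m\si$ with $m<\infty$. Put $\kappa=\pi/\sin(\pi|\beta|)$ and $\delta=|\tQ_\al(\rho\|\si)-\tQ_\al(\rho_0\|\si_0)|$. Then, for $0<\eps<(1-|\beta|)/2$,
\begin{equation}\label{eq:main}
\|\rho-\rec\|_1\le\frac{2\cosh\pi t}{\pi}
\Big(4\sqrt m+4+\sqrt{\frac{\kappa}{e\eps}}\Big)\,\delta^{\frac{1-|\beta|}{2}-\eps}.
\end{equation}
\item[(b)] If $m:=Q_{x^{-1}}(\rho\|\si)$ is finite, then \eqref{eq:main} holds with $\al=1$, $\beta=0$, $\kappa=1$, $0<\eps<1/2$ and $\delta=D(\rho\|\si)-D(\rho_0\|\si_0)$.
\item[(c)] If $s(\rho)=s(\si)$, and $m:=Q_{x^2}(\rho\|\si)$ and $D(\rho\|\si)$ are finite, then, with $\delta$ as in (b),
\[
\|\si-\si_0\circ R^t_{\Phi,\rho}\|_1\le\frac{8\cosh\pi t}{\pi}\,(m\delta)^{1/4}.
\]
\end{enumerate}
\end{theorem}

Together with the restatements in Corollary~\ref{cor:forms}, this comprises Theorem~4.20, Corollary~4.21 and Theorem~5.15 of \cite{GW}, in the numbering of the arXiv version. Our contributions are as follows.

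\begin{enumerate}
\item We reduce the theorem to the inequality
\[
\|\rho-\rec\|_1\le\frac{2\cosh\pi t}{\pi}\int_0^\infty\sqrt{F(\la)/\la}\;d\la ,
\]
where $F$ is a difference of two resolvent expectations (Lemma~\ref{key}). The resolvents, and the splitting of the integral, come from \cite{CV17,CV18,GW}. We pass to scalars before splitting, so each end of the integral is estimated by discarding a term of $F$. This proves all of Theorem~\ref{main}, except that $2\al\sqrt m$ replaces $4\sqrt m$ when $\al>2$.

\item For $\al\ge2$ and $\rho\le m\si$, Harnack's and Clarkson's inequalities give an error of order $\delta^{1/\al}$ (Proposition~\ref{large}). This supplies the remaining constant. The exponent is more than twice that in \eqref{eq:main}, and it is optimal.

\item The argument needs contractions only, rather than isometries. One construction (Lemma~\ref{transfer}) therefore covers all channels, algebras and supports, with no factorization of the channel and no approximation of the states.

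\item Part (a) is deduced in \cite{GW} from an estimate for all regular operator anti-monotone functions. That estimate is false as stated (Remark~\ref{gap}). The missing ingredient is a moment bound for the optimizing state, which we prove in Lemma~\ref{holder}.
\end{enumerate}

Section~\ref{sec:prelim} collects the background, Section~\ref{sec:rec} proves the estimates, and Section~\ref{sec:vna} constructs the contractions in general. No result of \cite{GW} is used.

\section{Preliminaries}\label{sec:prelim}

We identify normal functionals with their densities in the Haagerup space $L_1(\M)$ \cite{Terp}. Products, polar decompositions, the trace and H\"older's inequality in the spaces $L_p(\M)$ then work as for matrices. A vector $\psi\in L_2(\M)$ implements the functional $x\mapsto\ip{\psi}{x\psi}$, whose density is $\psi\psi^*$.

Replace $\M$ and $\N$ by their corners under $s(\si)$ and $s(\si_0)$, and $\Phi$ by $s(\si)\Phi(\cdot)s(\si)$. This does not change the divergences, and the Petz map is defined on these corners. So we assume from now on that \emph{$\si$ and $\si_0$ are faithful}.

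\subsection{Rotated Petz maps}

The Petz map $R:\M\to\N$ is the channel determined by
\begin{equation}\label{eq:petz}
\tr\big(\si_0^{1/2}R(x)\si_0^{1/2}a\big)=\tr\big(\si^{1/2}x\si^{1/2}\Phi(a)\big),
\qquad x\in\M,\ a\in\N;
\end{equation}
see \cite{Petz88}. Its rotations $R^t_{\Phi,\si}(x)=\si_0^{-it}R(\si^{it}x\si^{-it})\si_0^{it}$ satisfy $\si_0\circ R^t_{\Phi,\si}=\si$. The universal map of \cite{JRSWW} is the average $R^u=\frac\pi2\int_\R R^{t/2}_{\Phi,\si}\,(\cosh\pi t+1)^{-1}dt$.

\subsection{Relative modular operators and divergences}

For a normal state $\om$, let $H_\om=\overline{\M\om^{1/2}}=L_2(\M)s(\om)$. We use the following standard facts; see \cite{AM} and \cite[Appendix~A]{Jen18}. The relative modular operator $\Delta=\Delta(\si,\om)$ is positive, self-adjoint and injective on $H_\om$. The space $\M\om^{1/2}$ is a core for $\Delta^{1/2}$, and $\Delta^{it}x\Delta^{-it}=\si^{it}x\si^{-it}$ for $x\in\M$. For $0<r\le1/2$ and $\psi,\psi'\in H_\om$,
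\begin{equation}\label{eq:rule}
\Delta^r\psi=\psi'\quad\Longleftrightarrow\quad\si^r\psi=\psi'\om^r .
\end{equation}
If $\psi\psi^*\le m\si$, then $\psi=\si^{1/2}c$ for a unique $c\in\M$, and $\|c\|^2\le m$. In that case $\si^{-r}\psi$ means $\si^{1/2-r}c$. Norms such as $\|\Delta^r\psi\|$ are infinite outside the domain.

The standard $f$-divergence is $Q_f(\rho\|\si)=\ip{\rho^{1/2}}{f(\Delta(\si,\rho))\rho^{1/2}}$, read as a spectral integral, and $D=Q_{-\log x}$. For faithful states, $Q_f(\si\|\rho)=Q_{xf(1/x)}(\rho\|\si)$ \cite{Hiai}. For $0\le\varphi\le m\si$, the sandwiched quasi-entropy and relative entropy are
\[
\tQ_\al(\varphi\|\si)=\|\si^{-\beta/2}\varphi\,\si^{-\beta/2}\|_\al,\qquad
\tD_\al=\beta^{-1}\log\tQ_\al .
\]
This agrees with the variational definition used in \cite{GW}, by \cite[Theorem~5]{Jen21}. The next lemma recalls the reason \cite{AM,Wilde18,Jen21} and records one more moment of the optimizer.

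\begin{lemma}\label{holder}
Let $\al\in(1/2,1)\cup(1,\infty)$.
\begin{enumerate}
\item[(i)] If $\psi\in H_\om$ and $\psi\psi^*\le m\si$, then $\|\Delta^{-1/2}\psi\|^2\le m$. Moreover, $\|\Delta^{-\beta/2}\psi\|^2\le\tQ_\al(\psi\psi^*\|\si)$ for $\al>1$, and the reverse inequality holds for $\al<1$.
\item[(ii)] If $\rho\le m\si$, there is a normal state $\om$ with $s(\om)=s(\rho)$ and
\[
\|\Delta^{1/(2\al)}\rho^{1/2}\|^2\le\|\Delta^{-\beta/2}\rho^{1/2}\|^2
=\tQ_\al(\rho\|\si)\le\max\{1,m^\beta\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:rule}, $\Delta^{-r}\psi=(\si^{-r}\psi)\om^r$, and $\si^r\psi=(\Delta^r\psi)\om^r$ on the domain of $\Delta^r$. H\"older's inequality with $r=1/2$ and $r=|\beta|/2$ gives (i).

For (ii), write $Q=\tQ_\al(\rho\|\si)$ and define $\om$ by the polar decomposition $\si^{-\beta/2}\rho^{1/2}=\sqrt Q\,u\,\om^{1/(2\al)}$. Then $s(\om)=s(\rho)$, because $\si$ is faithful. Two applications of \eqref{eq:rule} give
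\[
\Delta^{-\beta/2}\rho^{1/2}=\sqrt Q\,u\,\om^{1/2},\qquad
\Delta^{(1-\beta)/2}\rho^{1/2}=\sqrt Q\,\si^{1/2}u .
\]
Since $1-\beta=1/\al$, the first two relations follow. The last follows from H\"older's inequality if $\al<1$, and from (i) and Jensen's inequality if $\al>1$.
\end{proof}

\section{Recoverability via rotated Petz maps}\label{sec:rec}

\subsection{A scalar bound on the recovery error}

Write $\xi=\rho^{1/2}$ and $\eta=\rho_0^{1/2}$. The channel enters through the following lemma.

\begin{lemma}\label{transfer}
Let $\om_0$ be a normal state on $\N$ with $s(\om_0)=s(\rho_0)$. There are a normal state $\om$ on $\M$, equal to $\rho$ if $\om_0=\rho_0$, and contractions $V,W:H_{\om_0}\to H_\om$ such that $A=\Delta(\si,\om)$ and $B=\Delta(\si_0,\om_0)$ satisfy
\[
V\eta=\xi,\qquad WB^{1/2}\subset A^{1/2}V,\qquad W^*xW\le R(x)\quad(x\in\M_+).
\]
\end{lemma}

For an inclusion of matrix algebras and invertible densities with respect to a common trace, this is the choice made in \cite{Wilde18}. With $k=\rho_0^{-1/2}\rho^{1/2}$, take $\om=k^*\om_0k$, $V\psi=\psi k$ and $W\psi=\si^{1/2}\si_0^{-1/2}\psi w$, where $w=\om_0^{1/2}k\,\om^{-1/2}$ is unitary. The general case is proved in Section~\ref{sec:vna}.

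Since $\xi$ and $\eta$ are unit vectors, we also have $V^*\xi=\eta$. The last property in the lemma, conjugated by the modular groups, shows that
\begin{equation}\label{eq:zeta}
\zeta:=A^{-it}WB^{it}\eta\qquad\text{satisfies}\qquad\zeta\zeta^*\le\rec .
\end{equation}

\begin{lemma}\label{key}
The function $F(\la)=\ip{\xi}{(A+\la)^{-1}\xi}-\ip{\eta}{(B+\la)^{-1}\eta}$ is nonnegative on $(0,\infty)$, and
\[
\|\rho-\rec\|_1\le\frac{2\cosh\pi t}{\pi}\,I,\qquad
I:=\int_0^\infty\sqrt{F(\la)/\la}\;d\la .
\]
\end{lemma}

\begin{proof}
For a contraction $C$, the formula $[p,q]_C^2=\|p\|^2+\|q\|^2-2\re\ip{p}{Cq}$ defines a continuous seminorm on pairs of vectors. By \eqref{eq:zeta}, the unit vectors $\xi\oplus0$ and $\zeta\oplus(\rec-\zeta\zeta^*)^{1/2}$ implement $\rho$ and $\rec$. The distance between two vector states is at most twice the distance between the vectors, so
\begin{equation}\label{eq:dist}
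\|\rho-\rec\|_1\le2\big(2-2\re\ip{\xi}{\zeta}\big)^{1/2}=2\,[A^{it}\xi,B^{it}\eta]_W .
\end{equation}
Put $p=(A+\la)^{-1}\xi$ and $q=(B+\la)^{-1}\eta$. Then
\begin{gather*}
\ip{\xi}{p}=\|A^{1/2}p\|^2+\la\|p\|^2,\qquad
\ip{\eta}{q}=\|B^{1/2}q\|^2+\la\|q\|^2,\\
\ip{\eta}{q}=\ip{\xi}{Vq}=\ip{A^{1/2}p}{WB^{1/2}q}+\la\ip{p}{Vq}.
\end{gather*}
Add the first two identities and subtract twice the third:
\begin{equation}\label{eq:squares}
F(\la)=[A^{1/2}p,B^{1/2}q]_W^2+\la\,[p,q]_V^2 .
\end{equation}
Now apply Euler's integral
\[
x^{it}=\frac{\cosh\pi t}{\pi}\int_0^\infty\la^{-1/2+it}\,\frac{x^{1/2}}{x+\la}\,d\la
\]
to $A$ and $B$. Its truncations to $[1/n,n]$ are bounded by $\cosh\pi t$ for all $x>0$, so they converge strongly. The triangle inequality for $[\cdot,\cdot]_W$ and \eqref{eq:squares} give $[A^{it}\xi,B^{it}\eta]_W\le\pi^{-1}\cosh(\pi t)\,I$.
\end{proof}

Identity \eqref{eq:squares} is a version for contractions of \cite[Lemma~2.1]{CV17}. For matrices and $\om=\rho$, inequality \eqref{eq:dist} appears in \cite[(II.6)]{Yang}.

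\begin{cor}\label{split}
For $0<S<T<\infty$ and $0<\theta\le1$,
\[
I\le2\sqrt S\,\|A^{-1/2}\xi\|+\Big(\log\frac TS\int_S^TF\,d\la\Big)^{1/2}
+\frac2\theta\,T^{-\theta/2}\|B^{\theta/2}\eta\| .
\]
\end{cor}

\begin{proof}
On $(0,S)$ use $F\le\|A^{-1/2}\xi\|^2$, and on $(S,T)$ use Cauchy--Schwarz. On $(T,\infty)$, the bound $(A+\la)^{-1}\le\la^{-1}$ gives $\la F(\la)\le\ip{\eta}{B(B+\la)^{-1}\eta}\le\la^{-\theta}\|B^{\theta/2}\eta\|^2$.
\end{proof}

\subsection{Recoverability for the relative and sandwiched entropies}

In case (a) we abbreviate $Q=\tQ_\al(\rho\|\si)$ and $Q_0=\tQ_\al(\rho_0\|\si_0)$. Since $\rho_0\le m\si_0$, we can take for $\om_0$ the state that Lemma~\ref{holder}(ii) provides for $(\rho_0,\si_0)$. In case (b) we take $\om_0=\rho_0$.

\begin{prop}\label{all}
In cases (a) and (b) of Theorem~\ref{main}, $\rec=\rho$ if $\delta=0$. If $0<\delta<1$, then
\[
\|\rho-\rec\|_1\le\frac{2\cosh\pi t}{\pi}
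\Big(2\max\{1,\al\}\sqrt m+2+\sqrt{2\kappa\log(1/\delta)}\Big)\,\delta^{\frac{1-|\beta|}2}.
\]
\end{prop}

\begin{proof}
With $\theta=\min\{1,1/\al\}\ge1-|\beta|$, we have
\[
\|A^{-1/2}\xi\|^2\le m,\qquad\|B^{\theta/2}\eta\|^2\le\max\{1,m^\beta\}.
\]
In case (a) this is Lemma~\ref{holder}, followed by Jensen's inequality if $\al<1$. In case (b) it follows from the definition of $m$ and from $B^{1/2}\eta=\si_0^{1/2}s(\rho_0)$.

Integrate the identity
\[
\int_0^\infty\Big(\frac1{x+\la}-\frac1{1+\la}\Big)\la^{-\beta}d\la
=\frac{\pi}{\sin\pi\beta}\,(x^{-\beta}-1),
\]
whose right side means $-\log x$ at $\beta=0$, against the spectral measures of $(A,\xi)$ and $(B,\eta)$. Both measures have a finite moment of order $-1$, since $F\ge0$. For $\al\le1$ both have a finite first moment, since $A^{1/2}\xi=WB^{1/2}\eta$. The integrand has constant sign for each $x$, so Fubini's theorem applies. In case (b) we get $\int_0^\infty F\,d\la=\delta$. In case (a), Lemma~\ref{holder}(i) gives
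\begin{equation}\label{eq:loss}
0\le\int_0^\infty F(\la)\la^{-\beta}d\la
=\frac{\pi}{\sin\pi\beta}\big(\|A^{-\beta/2}\xi\|^2-Q_0\big)
\le\frac{\pi}{\sin\pi\beta}(Q-Q_0)=\kappa\delta .
\end{equation}

If $\delta=0$, then $I=0$. Otherwise take $S=\delta$ and $T=1/\delta$ in Corollary~\ref{split}, so that $\int_S^TF\,d\la\le\kappa\delta^{1-|\beta|}$. The coefficient $\frac2\theta\|B^{\theta/2}\eta\|$ is at most $2$ for $\al\le1$. For $\al>1$ it is at most $2\al m^{\beta/2}\le2(\al-1)\sqrt m+2$, by the weighted arithmetic--geometric mean inequality. Lemma~\ref{key} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, apart from the orders $\al>2$]
Inequality \eqref{eq:main} is trivial for $\delta\ge1$, since its left side is at most $2$. For $\delta<1$ and $\al\le2$ it follows from Proposition~\ref{all} and $2\log(1/\delta)\le\delta^{-2\eps}/(e\eps)$. This includes (b).

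In (c) all four states are faithful. Apply Lemma~\ref{key} with $\rho$ and $\si$ exchanged, taking $A=\Delta(\rho,\si)$, $B=\Delta(\rho_0,\si_0)$, $\xi=\si^{1/2}$ and $\eta=\si_0^{1/2}$. Then $F\le Q_{x^{-1}}(\si\|\rho)=m$. Moreover, $\|A^{1/2}\xi\|=\|B^{1/2}\eta\|=1$, and
\[
D(\rho\|\si)=Q_{x\log x}(\si\|\rho),\qquad
x\log x=\int_0^\infty\Big(\frac x{1+\la}-1+\frac\la{x+\la}\Big)d\la .
\]
Hence $\delta=\int_0^\infty\la F(\la)\,d\la$. Cauchy--Schwarz on $(S,\infty)$ gives $I\le2\sqrt{mS}+\sqrt{\delta/S}$ for all $S>0$. Letting $S\to\sqrt{\delta/m}$ proves (c), with $6$ in place of $8$.
\end{proof}

\subsection{The optimal exponent for orders $\al\ge2$}

For large orders we show that the midpoint of $\rho$ and $\rec$ has almost the same quasi-entropy as $\rho$. Uniform convexity then forces the two states to be close. The argument is a quantitative relative of Jen\v cov\'a's interpolation proof of the equality case \cite{Jen17}. Yang \cite{Yang} uses a similar harmonic function for the relative entropy.

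We need two classical inequalities. Harnack's inequality implies that a nonnegative harmonic function $g$ on the upper half-plane satisfies
\begin{equation}\label{eq:harnack}
g(w_2)\le\frac{|w_1-\overline{w_2}|^2}{\operatorname{Im}w_1\,\operatorname{Im}w_2}\,g(w_1).
\end{equation}
Clarkson's inequality \cite[Section~5]{FK} states that, for $\al\ge2$ and $X,Y\in L_\al(\M)$,
\begin{equation}\label{eq:clarkson}
\big\|\tfrac{X+Y}2\big\|_\al^\al+\big\|\tfrac{X-Y}2\big\|_\al^\al
\le\tfrac12\big(\|X\|_\al^\al+\|Y\|_\al^\al\big).
\end{equation}

\begin{prop}\label{large}
In case (a) of Theorem~\ref{main}, if $\al\ge2$, then
\[
\|\rho-\rec\|_1\le2\,Q^\beta\big(\al^3\cosh^2(\pi t)\,\delta\big)^{1/\al}.
\]
\end{prop}

\begin{proof}
Put $r=\beta/2$, and note that $\rec\le m\si$. Let $p$ and $q$ have compact spectral support in $(0,\infty)$ for $A$ and $B$, respectively. The entire function $z\mapsto\ip{A^{\bar z}p}{VB^{-z}q}$ is bounded on the strip $0\le\re z\le1/2$. On the two edges its modulus is at most $\|p\|\|q\|$, because $V$ and $W$ are contractions. By the three-lines theorem, the same bound holds throughout the strip.

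We may therefore let $p\to A^{-r}\xi$ and $q\to B^{-r}\eta$ through spectral truncations, in either order. The limit $h$ is holomorphic inside the strip, and $|h|\le\sqrt{QQ_0}\le Q$ by Lemma~\ref{holder} and \eqref{eq:loss}. It satisfies
\[
h(r)=Q_0,\qquad h(\tfrac12-r-it)=\ip{A^{-r}\xi}{A^{-r}\zeta}.
\]
For the first value, take the limit in $p$ first and use $V^*\xi=\eta$. For the second, take the limit in $q$ first; the vector $A^{-r}\zeta$ exists by \eqref{eq:zeta} and Lemma~\ref{holder}(i).

The map $z\mapsto e^{2\pi iz}$ takes the open strip onto the upper half-plane, and these two points to $e^{i\pi\beta}$ and $-e^{2\pi t-i\pi\beta}$. Apply \eqref{eq:harnack} to $Q-\re h$. Since $\sin\pi\beta=\sin(\pi/\al)\ge2/\al$, we obtain
\begin{equation}\label{eq:mid}
Q-\re\ip{A^{-r}\xi}{A^{-r}\zeta}\le\frac{4\cosh^2\pi t}{\sin^2\pi\beta}\,\delta
\le\al^2\cosh^2(\pi t)\,\delta .
\end{equation}

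The vector $\mu=(\xi+\zeta)/2$ satisfies $\mu\mu^*\le(\xi\xi^*+\zeta\zeta^*)/2\le(\rho+\rec)/2$. With $X=\si^{-r}\rho\,\si^{-r}$ and $Y=\si^{-r}\rec\,\si^{-r}$, Lemma~\ref{holder}(i) thus gives
\[
\re\ip{A^{-r}\xi}{A^{-r}\zeta}\le\|A^{-r}\mu\|^2\le\big\|\tfrac{X+Y}2\big\|_\al=:\overline Q .
\]
We have $\|X\|_\al=Q$. Also $\|Y\|_\al\le Q$, by \eqref{eq:loss} for the channel $\Phi\circ R^t_{\Phi,\si}$, which preserves $\si$. Since $\rho-\rec=\si^r(X-Y)\si^r$, H\"older's inequality, \eqref{eq:clarkson} and \eqref{eq:mid} yield
\[
\big(\tfrac12\|\rho-\rec\|_1\big)^\al\le Q^\al-\overline Q^{\,\al}
\le\al Q^{\al-1}(Q-\overline Q)\le\al^3Q^{\al-1}\cosh^2(\pi t)\,\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} for $\al>2$]
We may assume $\delta<1$. The number $\frac12\|\rho-\rec\|_1$ lies in $[0,1]$, so it is at most its square root. Use Proposition~\ref{large}, the bounds $Q\le m^\beta$ and $\frac3{2\al}\le1-\beta^2\le\frac2\al$, and the arithmetic--geometric mean inequality:
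\[
\tfrac12\|\rho-\rec\|_1
\le\cosh(\pi t)\,(\sqrt m)^{\beta^2}\al^{1-\beta^2}\delta^{\frac1{2\al}}
\le\cosh(\pi t)\,(\sqrt m+2)\,\delta^{\frac{1-\beta}2}.
\]
Now $\pi(\sqrt m+2)\le4\sqrt m+6$ because $m\ge1$. Also $\kappa/(e\eps)>4$, because $\kappa\ge\pi$ and $\eps<1/4$. This gives \eqref{eq:main}.
\end{proof}

\subsection{Consequences and examples}

\begin{cor}\label{cor:forms}
In case (a), put $K=\big(4\sqrt m+4+\sqrt{\kappa/(e\eps)}\big)^{-1}$ and $\gamma=(1-|\beta|)/2-\eps$. Then $\delta\ge\big(K\|\rho-\rho_0\circ R^u\|_1\big)^{1/\gamma}$, and\footnote{The exponent is that of \cite[Corollary~4.21]{GW}. In its restatement in \cite[Theorem~5.15]{GW}, the term $-\eps$ is misprinted outside the denominator.}
\[
\tD_\al(\rho\|\si)-\tD_\al(\rho_0\|\si_0)\ge\frac1{|\beta|}
\log\bigg(1+\frac1{\max\{1,m^\beta\}}
\Big(\frac{\pi K\,\|\rho-\rec\|_1}{2\cosh\pi t}\Big)^{1/\gamma}\bigg).
\]
\end{cor}

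\begin{proof}
For the first claim, average \eqref{eq:main} using $\int_\R\cosh(\pi t/2)(\cosh\pi t+1)^{-1}dt=1$. By \eqref{eq:loss}, the left side of the second claim equals $|\beta|^{-1}\log(1+\delta/\min\{Q,Q_0\})$. Now apply Lemma~\ref{holder}(ii) and \eqref{eq:main}.
\end{proof}

\begin{rem}\label{sharp}
Let $\M=\mathbb C^3$, and let $\Phi$ be the inclusion of the subalgebra in which the first two coordinates agree. Take $\si$ uniform and $\rho=(s,3s,1-4s)$ with $0<s<1/4$. Then $\rho\le3\si$ and $\rec=(2s,2s,1-4s)$, so the recovery error is $2s$. On the other hand, $\delta=3^\beta(\|\rho\|_\al-\|\rec\|_\al)=O(s^\al)$ as $s\to0$. Hence the exponent $1/\al$ in Proposition~\ref{large} cannot be increased.
\end{rem}

\begin{rem}\label{gap}
Consider faithful states and an inclusion of finite-dimensional algebras. Let $f$ be operator anti-monotone, and suppose that its representing measure $\nu$ satisfies $d\la\le c\,d\nu$ on $(S,T)$. Then
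\[
\int_S^TF\,d\la\le c\int F\,d\nu\le c\big(\tQ_f(\rho\|\si)-\ip{\eta}{f(B)\eta}\big),
\]
where $\tQ_f(\rho\|\si)=\sup_\om\ip{\xi}{f(\Delta(\si,\om))\xi}$ is the optimized $f$-divergence. So Lemma~\ref{key} and Corollary~\ref{split} give a recovery bound for every faithful $\om_0$.

Lemma~4.19 of \cite{GW} asserts such a bound with $\om_0$ optimized, but with the last term of Corollary~\ref{split} replaced by $4T^{-1/2}$. Its proof reuses an estimate that depends on $\|B^{1/2}\eta\|\le1$. This holds for $\om_0=\rho_0$, but not for general $\om_0$. Letting $S\to0$ and $T\to\infty$, that lemma would give exact recovery whenever $\tQ_f$ is preserved and $\nu$ has a continuous positive density. This conclusion is false.

Indeed, take $s=1/100$ in Remark~\ref{sharp} and $f(x)=\int_0^\infty(x+\la)^{-1}e^{-\la}d\la$. The function $g(y)=f(1/y)$ is concave and satisfies $0\le g(y)\le y$. By Jensen's inequality, $g'(3)=\int_0^\infty(1+3\la)^{-2}e^{-\la}d\la\ge1/16$. With $y=3(\om_1+\om_2)$, it follows that
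\[
\sum_i\rho_i\,g(3\om_i)\le0.03\,y+0.96\big(g(3)-y/16\big)\le0.96\,g(3).
\]
Equality is approached as $\om\to(0,0,1)$ within the subalgebra. Thus $\tQ_f(\rho\|\si)=\tQ_f(\rho_0\|\si_0)$, although $\rec\ne\rho$.
\end{rem}

\section{General channels between von Neumann algebras}\label{sec:vna}

It remains to construct $V$ and $W$. The contraction $V$ goes back to Petz. For matrices, the inequality $V^*AV\le B$ with a general $\om_0$ is due to Wilde \cite{Wilde18} for partial traces and to Li \cite{Li} for channels.

\begin{proof}[Proof of Lemma~\ref{transfer}]
Let $\mathcal K$ be the Stinespring space of $\Phi$, obtained from the algebraic tensor product $\N\otimes L_2(\M)$ with the form $\ip{a\otimes\psi}{b\otimes\psi'}=\ip{\psi}{\Phi(a^*b)\psi'}$. It carries commuting normal actions of $\N$ on the left and $\M$ on the right. The isometry $v\psi=1\otimes\psi$ commutes with the right action, and $v^*av=\Phi(a)$.

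The rule $j(a\eta)=av\xi$ defines an isometry from $\overline{\N\eta}=H_{\om_0}$ into $\mathcal K$ that commutes with $\N$. Put
\[
V=v^*j,\qquad\Omega=j\om_0^{1/2},\qquad\om(y)=\ip{\Omega}{\Omega y}\quad(y\in\M).
\]
Then $V\eta=\xi$, and $\om=\rho$ if $\om_0=\rho_0$.

Since $\|\Omega y\|^2=\om(yy^*)=\|\om^{1/2}y\|^2$, the rule $w(\om^{1/2}y)=\Omega y$ defines a partial isometry $w:L_2(\M)\to\mathcal K$ with initial projection $s(\om)$. It commutes with the right action. For $a\in\N$, the operator $\Psi(a)=v^*aw$ therefore commutes with all right multiplications, and so belongs to $\M s(\om)$. By construction,
\[
V(a\om_0^{1/2})=\Psi(a)\om^{1/2},\qquad\Psi(a)\Psi(a)^*\le\Phi(aa^*).
\]
In particular, $V$ maps into $H_\om$.

The vectors $\si_0^{1/2}a$ with $a\in\N s(\om_0)$ are dense in $H_{\om_0}$. On them, define $W(\si_0^{1/2}a)=\si^{1/2}\Psi(a)$. For $x\in\M_+$, equation \eqref{eq:petz} gives
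\[
\ip{\si^{1/2}\Psi(a)}{x\,\si^{1/2}\Psi(a)}
\le\tr\big(\si^{1/2}x\si^{1/2}\Phi(aa^*)\big)
=\ip{\si_0^{1/2}a}{R(x)\,\si_0^{1/2}a}.
\]
The case $x=1$ shows that $W$ extends to a contraction, and then $W^*xW\le R(x)$ for all $x\in\M_+$. By \eqref{eq:rule}, both $A^{1/2}V$ and $WB^{1/2}$ send $a\om_0^{1/2}$ to $\si^{1/2}\Psi(a)$. These vectors form a core for $B^{1/2}$, and $A^{1/2}$ is closed. Hence $WB^{1/2}\subset A^{1/2}V$.
\end{proof}

\section{Conclusion}

Up to one constant, the recovery bounds in Theorem~\ref{main} follow from a single sum of squares, Euler's integral, and two moments of a relative modular operator. For sandwiched orders $\al\ge2$, Harnack's inequality supplies that constant and gives the optimal exponent. Remark~\ref{gap} shows that regularity of $f$ alone does not make an optimized $f$-divergence detect reversibility. It would be interesting to characterize the functions for which it does.

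\end{document}
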